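# A short proof of the Steel–Székely–Erdős bound on the number of sites needed to reconstruct a tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that two-state sites evolve independently under the Cavender–Farris model on a binary tree with $n$ leaves, with all mutation probabilities in an interval $[f,g]\subset(0,1/2)$. Steel, Székely and Erdős showed that a certain polynomial time procedure recovers the tree, with any fixed confidence, from $O(f^{-2}\lambda^{-24}\log n)$ sites, where $\lambda=(1-2g)^{18\log n}$. We give a short, self-contained proof for the same procedure, with $\lambda$ in place of $\lambda^{24}$. The combinatorial part is a descent on quartets that involves only five leaves at a time. The probabilistic part is one application of Hoeffding's inequality to pairs of leaves.

**Keywords.** Phylogenetic trees, sequence length, Cavender–Farris model, quartets, semidyadic closure.

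## 1 INTRODUCTION

Sequences from distant species are almost independent, so a method that needs an accurate comparison of every pair of species may need very long sequences. Steel, Székely and Erdős [12] avoided this difficulty. Their procedure $\Phi^*$ resolves quartets of similar species first, and deduces the other quartets by an inference rule. Their main theorem [12, Theorem 4] bounds the number $N$ of sites that $\Phi^*$ needs. For suitable mutation probabilities the bound is sublinear, or even polylogarithmic, in the number $n$ of species.

The main task is to show that quartets of small diameter imply all the others. In [12] this is done by cutting the tree into four parts, applying induction to two overlapping subtrees, and checking eight cases for the position of a quartet. Erdős, Steel, Székely and Warnow [6, 7] obtained sharper statements in terms of the depth of the tree, and Frohn *et al.* [9] recently extended these to networks. These arguments also use induction on the size of the tree or network. Bounds of a similar kind are known for other algorithms (see [3, 4, 8], and the maximum quartet method of Jaffe *et al.* [11]), but they do not give the theorem about $\Phi^*$.

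Our proof keeps the tree fixed. Given a quartet that is not short, we add one leaf and derive the quartet from two smaller ones. We first set out the definitions.

**Notation:** Probability and expectation are written $\mathbb P$ and $\mathbb E$, and $\log$ is the natural logarithm. The length of a path is its number of edges.

**Definitions: (I) Trees.** Throughout, $T$ is a tree with leaves $1,\dots,n$, where $n\ge4$, whose internal vertices have degree three. Let $h=h(T)$ be the least integer such that, from every internal vertex and through each of its three edges, some leaf can be reached by a path of length at most $h$. This is a variant of the depth used in [7].

By minimality, there is a vertex and an edge at it through which no leaf is reached in fewer than $h$ steps. That branch has $2^{h-1}$ vertices at distance $h$, and hence at least $2^{h-1}$ leaves. Thus
$$h\le 1+\log_2 n. \tag{1}$$

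**(II) Quartets.** A *quartet* $q$ is a set of four leaves, and a *split* of $q$ is a partition into two unordered pairs. The subtree spanned by $q$ consists of a *middle path* with two *arms* at each end, one arm for each leaf. If the arms of $a,b$ meet at one end and those of $c,d$ at the other, then $t_q=ab|cd$ is the *valid* split of $q$. The set of valid splits is $Q(T)$. We call $q$ *short* if its middle path is a single edge and each arm has length at most $h+1$.

It is classical that $Q(T)$ determines $T$ [2]. Indeed, two leaves have a common neighbour exactly when no valid split puts them on opposite sides. One can therefore find such a pair, remove one member, rebuild the rest recursively, and attach the removed leaf beside its partner. Running this construction on an arbitrary set of splits, and checking the result, decides in polynomial time whether that set has the form $Q(T)$.

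**(III) Inference.** The *semidyadic rule* [5, 12] is
$$ab|cd,\quad ac|de\qquad\Longrightarrow\qquad ab|ce,\quad ab|de,\quad bc|de. \tag{2}$$
The closure of a set $F$ of splits under (2) is $cl_2(F)$. If both premises are valid, then $e$ branches off the arm of $d$ in $ab|cd$. The five leaves are then arranged as follows, where lines stand for paths.

```
   a            c            d
    \           |           /
     o----------o----------o
    /                       \
   b                         e
```

All three conclusions are valid in this drawing. Hence $F\subseteq Q(T)$ implies $cl_2(F)\subseteq Q(T)$.

**(IV) The Cavender–Farris model.** We write the two states as $\pm1$. At each site one leaf receives a uniformly random state, and the state changes sign across each edge $e$ independently with probability $p_e\in(0,1/2)$. The $N$ sites are independent. If $\sigma_i$ is the state of leaf $i$, then $\sigma_i\sigma_j$ is a product of independent signs, one for each edge of the path $P_{ij}$ from $i$ to $j$. Therefore
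$$r_{ij}:=\mathbb E[\sigma_i\sigma_j]=\prod_{e\in P_{ij}}(1-2p_e)>0. \tag{3}$$
Let $\hat r_{ij}$ be the average of $\sigma_i\sigma_j$ over the $N$ sites. Equivalently, $\hat r_{ij}=1-2L^{ij}$, where $L^{ij}$ is the proportion of sites at which $i$ and $j$ differ.

Section 2 contains the proof. Its only outside ingredient is Hoeffding's inequality [10]: the average of $N$ independent $\pm1$ variables differs from its expectation by $t>0$ or more with probability at most $2\exp(-Nt^2/2)$.

The procedures, and the plan of finding a correctly resolved initial segment of quartets, come from [12]. Reducing the probabilistic work to pairwise errors is by now standard [4, 7, 11]. Our contribution is the descent proving Theorem 1, which we have not seen elsewhere, and the resulting short route to the whole theorem.

## 2 AN UPPER BOUND ON N

We first derive all valid splits from those of short quartets. We then give a deterministic condition under which a quartet is resolved correctly, and finally combine the two.

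### 2.1 RECONSTRUCTING A TREE FROM ITS SHORT QUARTETS

**Theorem 1** *Let $S(T)$ be the set of valid splits of short quartets. Then $cl_2(S(T))=Q(T)$.*

**Proof.** For a quartet $q$, let $m(q)$ be the length of its middle path, let $\ell_i$ be the length of the arm of $i\in q$, and put
$$W(q)=\sum_{i\in q}2^{\ell_i}.$$
We prove $t_q\in cl_2(S(T))$ by induction on $(m(q),W(q))$, ordered lexicographically. We may assume that $q$ is not short. In each case below we add a fifth leaf, naming the leaves as in the drawing, so that the valid splits $ab|cd$ and $ac|de$ both belong to smaller quartets. The induction hypothesis and (2) then give $t_q$.

*Case $m(q)>1$.* Write $t_q=ab|de$, and let $c$ be any leaf that branches off at an interior vertex of the middle path. This vertex cuts the path into two shorter paths, which are the middle paths of $ab|cd$ and $ac|de$.

*Case $m(q)=1$.* Write $t_q=bc|de$ with $\ell_b\ge h+2$ and $\ell_d\le\ell_e$. Go one step from the middle edge along the arm of $b$. The third edge at this vertex leads to a leaf $a$ at distance $k\le h\le \ell_b-2$. Both new quartets have $m=1$, and their arm lengths are
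$$ac|de:\quad k+1,\ \ell_c,\ \ell_d,\ \ell_e;\qquad\qquad ab|cd:\quad k,\ \ell_b-1,\ \ell_c,\ \ell_d+1.$$
The first has smaller $W$ than $q$ because $k+1<\ell_b$. So does the second, because
$$2^k+2^{\ell_b-1}<2^{\ell_b}\qquad\text{and}\qquad 2^{\ell_d+1}\le 2^{\ell_d}+2^{\ell_e}.\qquad\square$$

### 2.2 RECONSTRUCTING ONE QUARTET

**Procedure $\Phi^1$:**

> Among the three splits $ab|cd$ of a quartet $q$, return the one with the largest product $\hat r_{ab}\hat r_{cd}$. If the maximum is not unique, return `fail`.

This is the four-point test [1] in multiplicative form. It is also exactly the procedure $\Phi^1$ of [12], which for $N>1$ minimizes the bias-corrected score
$$H=L^{ab}+L^{cd}-2\,\frac{N L^{ab}L^{cd}-J}{N-1}.$$
Here $J$ is the proportion of sites at which both pairs $a,b$ and $c,d$ differ. Rearranging gives
$$(N-1)H=\tfrac N2\,(1-\hat r_{ab}\hat r_{cd})-(L^{ab}+L^{cd}-2J).$$
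The last bracket is the proportion of sites with $\sigma_a\sigma_b\sigma_c\sigma_d=-1$. It is the same for all three splits, so the two descriptions agree.

**Theorem 2** *Suppose that $p_e\ge f>0$ on every edge, and that*
$$|r_{ij}-\hat r_{ij}|\le f\,\hat r_{ij}$$
*for all six pairs $i,j$ in a quartet $q$. Then $\Phi^1(q)=t_q$.*

**Proof.** Since $r_{ij}>0$, the hypothesis forces $\hat r_{ij}>0$. Let $t_q=ab|cd$. By (3), the ratio $r_{ac}r_{bd}/(r_{ab}r_{cd})$ is the product of $(1-2p_e)^2$ over the middle path. Hence
$$(1-f)^2\,\hat r_{ac}\hat r_{bd}\le r_{ac}r_{bd}\le(1-2f)^2\,r_{ab}r_{cd}\le(1-2f)^2(1+f)^2\,\hat r_{ab}\hat r_{cd}.$$
As $0<(1-2f)(1+f)<1-f$, we get $\hat r_{ac}\hat r_{bd}<\hat r_{ab}\hat r_{cd}$. Exchanging $c$ and $d$ deals with the remaining split. $\square$

### 2.3 RECONSTRUCTING THE WHOLE TREE

Here is the procedure of [12] in our notation. It is not told $f$, $g$ or $h$.

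**Procedure $\Phi^*$:**

> **Step 1.** List the quartets in decreasing order of $\min\{\hat r_{ij}: i,j\in q,\ i\ne j\}$, breaking ties arbitrarily. Let $F_s$ be the set of splits returned by $\Phi^1$ on the first $s$ quartets.
>
> **Step 2.** For $s=1,2,\dots$, compute $cl_2(F_s)$. If it equals $Q(T')$ for a binary tree $T'$, return $T'$. Otherwise, if it contains two different splits of one quartet, or if the list is exhausted, return `fail`.

There are only $3\binom n4$ splits, so each closure can be computed in polynomial time. With the test described in (II), $\Phi^*$ runs in time polynomial in $nN$.

**Theorem 3** *Let $N$ sites evolve under the Cavender–Farris model on $T$, with $0<f\le p_e\le g<1/2$ on every edge, and let $0<\epsilon<1$. Then $\Phi^*$ returns $T$ with probability at least $1-\epsilon$ whenever*
$$N\ \ge\ \frac{8\log(n^2/\epsilon)}{f^2(1-2g)^{4h+6}}. \tag{4}$$

**Proof.** Put $\rho=(1-2g)^{2h+3}$. By Hoeffding's inequality and a union bound, the event
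$$|r_{ij}-\hat r_{ij}|\le f\rho/2\quad\text{for all pairs } i,j \tag{5}$$
fails with probability at most $n^2\exp(-Nf^2\rho^2/8)\le\epsilon$. Assume that (5) holds.

The quartets whose six pairs all satisfy $\hat r_{ij}\ge\rho/2$ form an initial segment of the list, say of length $z$. By (5), Theorem 2 applies to each of them, so $\Phi^1$ returns their valid splits.

Two leaves of a short quartet are at distance at most $2h+3$. They therefore have $r_{ij}\ge\rho$ by (3), and $\hat r_{ij}\ge\rho/2$ by (5). Thus $S(T)\subseteq F_z\subseteq Q(T)$, and Theorem 1 gives $cl_2(F_z)=Q(T)$.

For every $s\le z$ we have $cl_2(F_s)\subseteq Q(T)$. So $\Phi^*$ meets no conflict, and at some stage $s\le z$ it returns a tree $T'$ with $Q(T')\subseteq Q(T)$. Both sets contain exactly one split of each quartet. They are therefore equal, and $T'=T$. $\square$

The main theorem of [12] follows by substitution. It is the statement below with the weaker quantities $\lambda^{24}$ in place of $\lambda$, and $864d$ in place of $8d$.

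**Theorem 4** *Fix $\epsilon\in(0,1)$. In the setting of Theorem 3, let $f=f(n)$, $g=g(n)$ and $\lambda=(1-2g)^{18\log n}$. Let $N_\epsilon(n)$ be the least number of sites for which $\Phi^*$ returns $T$ with probability at least $1-\epsilon$. Then, uniformly in $T$ and its mutation probabilities:*

*(1) $N_\epsilon(n)<\dfrac{K\log n}{f^2\lambda}$, where $K=17+8\log(1/\epsilon)$.*

*(2) If $f=n^{-\alpha}$ with $\alpha<1/2$, and $g=\delta(\alpha)$ is a sufficiently small constant, then $N_\epsilon(n)/n\to0$.*

*(3) If $f=\dfrac{c}{(\log n)^k}$ and $g=\dfrac{d\log\log n}{\log_2 n}$ for constants $k\ge1$ and $c,d>0$, then $N_\epsilon(n)\le(\log n)^{1+2k+8d+o(1)}$.*

**Proof.** By inequality (1) and $n\ge4$,
$$4h+6\le4\log_2n+10\le9\log_2n<18\log n.$$
Rounding up in (4) and using $\log n>1$ gives Part (1).

For Part (2), we have $f^{-2}\lambda^{-1}=n^{2\alpha-18\log(1-2\delta)}$, and the exponent is less than 1 when $\delta$ is small.

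For Part (3), we have $-\log(1-2g)=(2+o(1))g$. Hence $(1-2g)^{-(4\log_2n+10)}=(\log n)^{8d+o(1)}$, and (4) gives the claim. $\square$

## 3 CONCLUSION

(1) Theorem 1 replaces the balanced partition and case analysis of [12]. The unbiased estimators, Lipschitz estimates and martingale inequality used there are no longer needed, because the bias correction cancels and all randomness is confined to the event (5).

(2) We do not claim a new order of growth for the tree reconstruction problem. For the related Dyadic Closure Method, [7] proves a bound of the form (4) with exponent $4\,\mathrm{depth}(T)+6$. Since $h\le\mathrm{depth}(T)+1$, our exponent for the original procedure $\Phi^*$ exceeds theirs by at most 4.
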